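# A Speed Limit: The Chronometric Functions of Drift-Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that recover preferences from response times rest on a chronometric function $r$, which assigns shorter times to larger realized utility differences. Sequential sampling is the usual justification. We ask which chronometric functions it can actually produce. We consider drift-diffusion models with unit variance, drift equal to the utility difference, and symmetric, lower semicontinuous boundaries that generate atomless response times with full support. Realized utility differences must have the true difference as their mean, understood as a principal value. A single integral test characterizes the chronometric functions that arise. It restricts only the fastest responses, and its threshold is $r(v)\approx 2\log\log v/v^2$. If ordinary means are required, the threshold is $2\log v/v^2$. Conversely, every continuous, positive boundary of sublinear growth has exactly one chronometric function, which we compute from a three-dimensional Brownian motion. The implied utility noise is never symmetric on an interval of drifts. Nevertheless, the distribution-free criterion of Alós-Ferrer, Fehr and Netzer is valid for the average preference of any population that shares such a boundary and has a finite mean drift.

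## 1 Introduction

Economists use two models of the joint distribution of choices and response times. In the first, due to Alós-Ferrer, Fehr and Netzer (2018, henceforth AFN), the decision-maker draws a noisy utility difference $V$ whose mean is the true difference. She chooses according to its sign and responds at time $r(|V|)$, where the *chronometric function* $r$ is decreasing and common to all choice problems. In the second, the drift-diffusion model (DDM) of Ratcliff (1978), she accumulates evidence until it reaches a boundary $\pm b(t)$.

The second model is often cited as a foundation for the first, but the connection is incomplete. AFN observe that, for a single pair of options, the inverse of a collapsing boundary can serve as the chronometric function. They also show that any data on a single pair are rationalizable. The model has content only when one function $r$ must deliver the correct mean for many pairs, and here the inverse boundary fails. It confines $V$ to $[-b(0),b(0)]$, however large the true difference is. For more than two options, AFN therefore accommodate the DDM by weakening the mean condition to a condition on signs.

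We keep the mean condition and ask: **which functions $r$ are the chronometric function of some DDM?** The answer matters because restrictions on $r$ determine what response times reveal (Benkert, Liu and Netzer, 2026). If sequential sampling forced $r$ to be convex, for instance, an analyst could exploit that fact.

Throughout, the drift equals the utility difference, the variance is one, and the boundaries are symmetric and lower semicontinuous. We restrict attention to *regular* boundaries, which generate atomless response times with full support. Means are principal values unless stated otherwise. Our main result, Theorem 2, states that $r$ comes from such a DDM if and only if

$$\int_0^1 \exp\Big(-\frac{\kappa}{2}\,t\,r^{-1}(t)^2\Big)\frac{dt}{t}<\infty\qquad\text{for every }\kappa>1. \tag{SL}$$

We call (SL) the *speed limit*. Roughly, a large realized difference $v$ must take at least $2\log\log v/v^2$ units of time. Nothing else is restricted. For example, the power law $r(v)=cv^{-a}$ has a sampling foundation exactly when $a<2$.

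The intuition for the limit is as follows. After sampling for a short time $t$, the decision-maker's estimate of the utility difference fluctuates on the scale $\sqrt{2\log\log(1/t)/t}$. If she were willing to stop at much smaller estimates, noise would make her stop at once. The harder part of the theorem is that no other obstacle exists. We construct the boundary from a simple rule: maintain an unbiased estimate of the drift, corrected for the fact that sampling has not yet stopped, and stop when its absolute value reaches $r^{-1}(t)$.

The characterization builds on Theorem 1, which goes from boundaries to chronometric functions. A regular boundary has a chronometric function if and only if a *three-dimensional* Brownian motion does not cross it immediately. The function is then unique and is given by a ratio of exit-time distributions. This covers all constant and collapsing boundaries, so AFN's mean condition needs no weakening when drift equals the utility difference. The closest earlier results construct unbiased estimators of the drift for a given boundary (Ferebee, 1983; Echenique, Fallah, Huang and Jordan, 2026). We determine which estimators arise as the boundary varies.

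There are two consequences for revealed preference. AFN's distribution-free criterion is valid under any drift heterogeneity with a finite mean, provided that the population shares a boundary covered by Theorem 1 (Corollary 2). Their symmetric and Fechnerian models, by contrast, cannot coincide with such a DDM on any interval of utility differences (Theorem 3).

Section 2 contains the definitions, Section 3 the characterization, and Section 4 the consequences for revealed preference. Section 5 compares our results with earlier work, and Section 6 lists open questions. Supporting results are proved in the appendix.

## 2 Formal Setting and Definitions

In a choice between $x$ and $y$ with utility difference $v=u(x)-u(y)$, the evidence $Z$ is a Brownian motion with drift $v$ and unit variance, started at zero. We write $P_v$ and $E_v$, and omit the subscript when $v=0$.

A *boundary* is a lower semicontinuous function $b:(0,\infty)\to(0,\infty]$. The response time is
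$$\tau=\inf\{t>0:|Z_t|\ge b(t)\},$$
and $x$ is chosen if $S=\operatorname{sgn}Z_\tau$ equals $1$. Let $\nu$ be the law of $\tau$ on $(0,\infty)$ under zero drift.

**Definition 1.** A boundary is *regular* if, for every $v\neq0$, we have $0<\tau<\infty$ almost surely and the distribution function of $\tau$ is continuous and strictly increasing on $(0,\infty)$.

Put $b^-(t)=\liminf_{s\uparrow t}b(s)\ge b(t)$, and suppose $\tau>0$ almost surely. A boundary is bounded away from zero on compact subsets of $(0,\infty)$. Hence, on $\{\tau\ge t\}$, the variable $Z_t$ has a positive density on $|z|<b^-(t)$ and no mass elsewhere. It follows that $\nu$ has an atom at $t$ exactly when $b(t)<b^-(t)$, and that its support is the closure of $\{b<\infty\}$. A regular boundary is therefore finite on a dense set and satisfies $|Z_\tau|=b(\tau)$.

We call $b$ *standard* if it is continuous, finite and positive on $[0,\infty)$ and $b(t)/t\to0$ as $t\to\infty$. Standard boundaries are regular, and they include AFN's constant and collapsing boundaries.

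**Definition 2 (AFN).** A *chronometric function* is a continuous map $r:(0,\infty)\to[0,\infty)$, strictly decreasing where positive, with $r(0+)=\infty$ and $r(\infty)=0$. We denote its inverse on $(0,\infty)$ by $\varphi$.

Once $r$ is fixed, choice and response time determine the realized utility difference. It must be
$$V=S\,\varphi(\tau),$$
with $V=0$ if $\tau=\infty$. Let $G_v$ be its distribution function under $P_v$. For a regular boundary, $G_v$ has connected support and $G_{-v}$ is its mirror image. These are AFN's conditions (RUM.3) and (RUM.2). What remains is their mean condition (RUM.1). Define
$$M(G)=\int_0^\infty[1-G(\lambda)-G(-\lambda)]\,d\lambda .$$
This is the limit of the means of $V$ censored at $\pm\lambda$, and it equals the ordinary mean whenever that exists.

**Definition 3.** A chronometric function $r$ *represents* a regular boundary $b$ if $M(G_v)=v$ for all $v\in\mathbb R$.

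Thus $r$ represents $b$ when the DDM is a random utility model with chronometric function $r$ and the same utility $u$, on any set of options. We depart from AFN in three technical respects. Like Benkert, Liu and Netzer (2026), we work with distribution functions and do not require densities. We also use $M$ for the mean, and we allow an exactly indifferent agent to deliberate forever. Proposition 1 gives conditions under which the last two departures are immaterial.

By Girsanov's theorem and symmetry,
$$P_v(\tau\le t,S=1)-P_v(\tau\le t,S=-1)=\int_{(0,t]}\sinh(vb(s))\,e^{-v^2s/2}\,\nu(ds).$$
This difference has the sign of $v$. Hence $M(G_v)$ is well defined, and Tonelli's theorem gives
$$M(G_v)=\int\varphi(t)\sinh(vb(t))\,e^{-v^2t/2}\,\nu(dt). \tag{1}$$

On a rich domain, nothing is lost by using the same utility in both models. If $u$ takes all real values and $M(G_{u(x)-u(y)})=u'(x)-u'(y)$ for some $u'$, then $v\mapsto M(G_v)$ is additive and positive for $v>0$. It is therefore linear, and a change of units gives Definition 3.

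## 3 Boundaries and Chronometric Functions

### 3.1 The Running Estimate

Add two independent driftless coordinates to $Z$, and let $R_t$ be the norm of the resulting three-dimensional Brownian motion. Define
$$\tau^*=\inf\{t>0:R_t\ge b(t)\}\le\tau,$$
and let $\nu^*$ be its law on $(0,\infty)$ under zero drift. We call a boundary *proper* if $\tau^*>0$ almost surely. Standard boundaries are proper.

Our first lemma permits approximation of boundaries. Recall that $b_n$ *Γ-converges* to $b$ if $\liminf b_n(t_n)\ge b(t)$ whenever $t_n\to t>0$, and if for each $t$ some sequence $t_n\to t$ has $b_n(t_n)\to b(t)$. Every sequence has a Γ-convergent subsequence, and the limit is lower semicontinuous (Dal Maso, 1993). Given $b$, fix a countable set $Q\subseteq\{b<\infty\}$ such that the points $(q,b(q))$, $q\in Q$, are dense in the finite part of the graph of $b$.

**Lemma 1.** *Let $b$ be a boundary.*

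*(a) Almost surely, whenever $|Z_t|\ge b(t)$ for some $t>0$, every neighborhood of $t$ contains a $q\in Q$ with $|Z_q|>b(q)$. The same holds for $R$.*

*(b) Suppose boundaries $b_n$ Γ-converge to $b$ and $\lim_{a\to0}\sup_nP(\tau_n^*\le a)=0$. Then $b$ is proper, and $\tau_n\to\tau$ and $\tau^*_n\to\tau^*$ in probability in $[0,\infty]$.*

For a proper boundary, define the *running estimate* $\rho_t(z)$, for $|z|<b^-(t)$, as the odd function satisfying
$$P(\tau^*\ge t,\,R_t\in dz)=z\,\rho_t(z)\,P(\tau\ge t,\,|Z_t|\in dz). \tag{2}$$
Without a boundary, $\rho_t(z)=z/t$ is the sample mean. In general, $\rho_t$ corrects the sample mean for survival up to $t$.

**Lemma 2.** *Let $b$ be proper. Then $\rho$ has a version with the following properties.*

*(a) It is jointly continuous on the open set $\{(t,z):|z|<b(t)\}$.*

*(b) Each $\rho_t$ is continuous and strictly increasing, and it is concave for $z\ge0$. For almost all $z\in(0,b^-(t))$,*
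$$\frac zt\,P(\tau^*\ge t\mid R_t=z)\le\rho_t(z)\le\frac zt .$$
*In particular, $\rho_t$ is $1/t$-Lipschitz.*

*(c) For $s<t$, we have $\rho_t(Z_t)=E[\rho_s(Z_s)\mid Z_t,\ \tau\ge t]$.*

Our candidate for $\varphi$ is the largest estimate at which sampling continues,
$$m(t)=\sup_{|z|<b(t)}\rho_t(z)\in(0,\infty].$$

**Lemma 3.** *Let $b$ be proper.*

*(a) The function $m$ is nonincreasing and $m(t)\le b(t)/t$. If $b=\infty$ on $(s,t]$, then $m(t)=m(s)$.*

*(b) There is a function $A$ of $(\tau,|Z_\tau|)$ such that, for all measurable $F\ge0$,*
$$E[F(\tau^*,R_{\tau^*});\,\tau^*<\infty]=E[A\,|Z_\tau|\,F(\tau,|Z_\tau|);\,\tau<\infty]. \tag{3}$$
*Almost surely $m(\tau+)\le A\le m(\tau-)$, and for each fixed $t$ we have $A=\rho_t(|Z_t|)$ on $\{\tau=t\}$. If $P(s<\tau<t)>0$, then $m(t)<m(s)$.*

*(c) If $\nu$ has no atoms, then $m$ is continuous.*

*(d) We have $m(\infty)=0$ if and only if $P_v(\tau<\infty)=1$ for every $v\ne0$.*

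### 3.2 From Boundaries to Chronometric Functions

The next lemma shows that the third dimension is forced on us by Definition 3.

**Lemma 4.** *If $r$ represents a regular boundary $b$, then $b$ is proper and $\nu^*(dt)=b(t)\varphi(t)\,\nu(dt)$.*

**Theorem 1.** *A regular boundary is represented by a chronometric function if and only if it is proper. In that case the function is unique, its inverse is $\varphi=m$, and*
$$r^{-1}(t)=\frac1{b(t)}\,\frac{d\nu^*}{d\nu}(t)\qquad\text{for $\nu$-almost all }t. \tag{4}$$

*Proof.* Let $b$ be regular and proper. Since $b$ is finite on a dense set, Lemma 3 shows that $m$ is finite, continuous and strictly decreasing, with $m(\infty)=0$. It also gives $A=m(\tau)$, so $\nu^*=b\,m\,\nu$. With $\varphi=m$ and $v\neq0$, equation (1) becomes
$$M(G_v)=v\int\frac{\sinh(vb(t))}{vb(t)}\,e^{-v^2t/2}\,\nu^*(dt).$$
The fraction is the average of $e^{vx_1}$ over the sphere of radius $b(t)$ in $\mathbb R^3$. By Girsanov's theorem, the integral therefore equals $P_v(\tau^*<\infty)$. This probability is one, because $\tau^*\le\tau$. Hence $M(G_v)=v$, which also holds at $v=0$. Since $M(G_v)\le m(0+)$, we get $m(0+)=\infty$. Thus $m^{-1}$ is a chronometric function representing $b$.

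Conversely, suppose $r$ represents $b$. By Lemma 4, $b$ is proper and $\varphi=m$ holds $\nu$-almost everywhere. Both functions are continuous and $\nu$ has full support, so they coincide. ∎

**Example 1.** For a constant boundary $B$, the classical exit-time densities give
$$r^{-1}(t)=\frac{2\pi}{B}\cdot\frac{\sum_{n\ge1}(-1)^{n+1}n^2\,e^{-n^2\pi^2t/(2B^2)}}{\sum_{n\ge0}(-1)^n(2n+1)\,e^{-(2n+1)^2\pi^2t/(8B^2)}} .$$
This is another expression for the unbiased weight of Echenique et al. (2026). A constant boundary has no inverse, but it does have a chronometric function.

### 3.3 From Chronometric Functions to Boundaries

**Theorem 2.** *A chronometric function represents some regular boundary if and only if it satisfies* (SL).

*Proof.* We use time inversion. The process $Y_s=sZ_{1/s}$ is a Brownian motion, and $\tilde R_s=sR_{1/s}$ has the law of $R$. The function $\psi(s)=\varphi(1/s)$ is increasing, and (SL) says that $\int_1^\infty e^{-\kappa\psi(s)^2/(2s)}\,ds/s<\infty$ for all $\kappa>1$. For $\theta>1$, put $x_k^2=\psi(\theta^k)^2/\theta^k$. Then
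$$\frac{x_k^2}{\theta}\le\frac{\psi(s)^2}{s}\le\theta\,x_{k+1}^2\qquad\text{for }s\in[\theta^k,\theta^{k+1}]. \tag{5}$$

*Necessity.* Suppose $r$ represents $b$, so that $b$ is proper and $m=\varphi$. Fix $\theta>1$. We have
$$P(\tau^*\le t\mid R_t=z)\ge1-1/\theta\qquad\text{for almost all }z\ge\theta t\varphi(t). \tag{6}$$
This is trivial for $z\ge b(t)$. For $z<b(t)$ it follows from Lemma 2(b) and $\rho_t(z)\le\varphi(t)$.

Take any sequence $t_j\downarrow0$. Decompose according to the first index $j\ge j_0$ with $R_{t_j}\ge\theta t_j\varphi(t_j)$. The event that this index is $j$ depends only on the path from time $t_j$ onward. The Markov property and (6) therefore give
$$P(\tau^*\le t_{j_0})\ge(1-1/\theta)\,P\big(R_{t_j}\ge\theta t_j\varphi(t_j)\text{ for some }j\ge j_0\big).$$
The left side vanishes as $j_0\to\infty$. Since $|Z|\le R$, it follows that along any sequence $s_j\uparrow\infty$, almost surely $|Y_{s_j}|\ge\theta\psi(s_j)$ only finitely often.

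Choose $N$ with $1-\theta^{-N}\ge1/\theta$, and take $s_j=\theta^{i+Nj}$ for a fixed $i\in\{0,\dots,N-1\}$. The events
$$\big\{\operatorname{sgn}(Y_{s_{j-1}})\,(Y_{s_j}-Y_{s_{j-1}})\ge\theta\psi(s_j)\big\}$$
are independent, and each implies $|Y_{s_j}|\ge\theta\psi(s_j)$. By the second Borel–Cantelli lemma, their probabilities are summable. The standard normal tail at $x\ge0$ is at least $c_\theta e^{-\theta x^2/2}$. Summing over $i$, we obtain $\sum_ke^{-\theta^4x_k^2/2}<\infty$. By (5), the integral in (SL) converges for $\kappa=\theta^5$, and $\theta>1$ was arbitrary.

*Sufficiency.* Assume (SL). We proceed in five steps.

*Step 1: a pathwise bound.* We have $P(\max_{s\le1}\tilde R_s\ge x)\le C_\theta e^{-x^2/(2\theta)}$. Hence the probability that $\tilde R_s\ge\theta^2\psi(s)$ for some $s\in[\theta^k,\theta^{k+1}]$ is at most $C_\theta e^{-\theta^2x_k^2/2}$. These bounds are summable, by (5) and (SL) with $\kappa=\theta$. Therefore
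$$\limsup_{t\to0}\frac{R_t}{t\varphi(t)}\le1\quad\text{almost surely}. \tag{7}$$
In particular $P(R_t\ge2t\varphi(t))\to0$, which forces $t\varphi(t)^2\to\infty$. Thus
$$\eta(a)=\sup_{t\le a}\frac1{t\varphi(t)^2}\to0\quad\text{as }a\to0 .$$

*Step 2: discrete boundaries.* Fix $n$ and let $t_k=k2^{-n}$. Set $b_n=\infty$ off this grid, and define $b_n(t_k)$ recursively by
$$\rho^n_{t_k}\big(b_n(t_k)\big)=\varphi(t_k).$$
The running estimate $\rho^n_{t_k}$ depends only on earlier values of $b_n$. By Lemmas 2 and 3(a), it increases continuously on $[0,\infty)$ from $0$ to $\varphi(t_{k-1})>\varphi(t_k)$, where $\varphi(t_0)=\infty$. The recursion is therefore well defined. Lemma 3 gives
$$b_n(t_k)\ge t_k\varphi(t_k),\qquad\varphi(t_k)\le A_n\le\varphi(t_{k-1})\ \text{ on }\{\tau_n=t_k\}. \tag{8}$$

*Step 3: no mass escapes to time zero.* The bounds (7) and (8) alone are not enough, because $R$ may cross $t\varphi(t)$ immediately. We show that early stopping pushes the boundary outward.

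By (3) and (8),
$$1\ge P(\tau_n^*\le a)=E[A_n|Z_{\tau_n}|;\,\tau_n\le a]\ge P(\tau_n\le a)/\eta(a).$$
Let $t\le a$ be a grid point. Concavity gives $\rho^n_t(z)\ge z\varphi(t)/b_n(t)$ on $[0,b_n(t)]$. By (2) and the Cauchy–Schwarz inequality,
$$P(\tau_n^*>t)\ge\frac{\varphi(t)}{b_n(t)}\,E[Z_t^2;\,\tau_n>t]\ge\frac{t\varphi(t)}{b_n(t)}\Big(1-\sqrt{3\eta(a)}\Big).$$

Fix $\varepsilon\in(0,1)$, put $\theta=(1-\varepsilon/2)/(1-\varepsilon)>1$, and take $a$ so small that $\sqrt{3\eta(a)}\le\varepsilon/2$. At every grid point $t\le a$ with $P(\tau_n^*\le t)\ge\varepsilon$, the last display gives $b_n(t)\ge\theta t\varphi(t)$. Consequently
$$\sup_nP(\tau_n^*\le a)\le\varepsilon+P\big(R_t\ge\theta t\varphi(t)\text{ for some }t\in(0,a]\big).$$
By (7), the last term vanishes as $a\to0$. Since $\varepsilon$ was arbitrary, so does the left side.

*Step 4: the limit has no atoms.* Pass to a subsequence that Γ-converges to some $b$. By (8), $b(t)\ge t\varphi(t)>0$, so $b$ is a boundary. By Lemma 1(b), it is proper and the exit times converge.

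Apply (3) to $b_n$, with $F$ continuous and compactly supported in $(0,\infty)^2$, and let $n\to\infty$. By (8) and the continuity of $\varphi$, we obtain $A=\varphi(\tau)$ almost surely on $\{\tau<\infty\}$.

If $\nu$ had an atom at $t$, then $\rho_t$ would equal $\varphi(t)$ almost everywhere on $(b(t),b^-(t))$. This contradicts strict monotonicity. So $\nu$ has no atoms, and by (3) neither does $\nu^*$. By Lemma 3, $m$ is continuous and equals $\varphi$ on the support of $\nu$.

*Step 5: the limit has no gaps.* Let $t$ be dyadic, and let $F\ge0$ be continuous with compact support. For large $n$,
$$E[F(R_t);\,\tau_n^*>t]\le\varphi(t)\,E[|Z_t|F(|Z_t|);\,\tau_n>t].$$
As there are no atoms, the inequality passes to the limit. Hence $m(t)\le\varphi(t)$.

Suppose some dyadic $t$ lies outside the support of $\nu$. If no support point precedes $t$, then $b=\infty$ on $(0,t]$ and $m(t)=\infty$. Otherwise, let $s$ be the last support point before $t$. Then $b=\infty$ on $(s,t]$, so $m(t)=m(s)=\varphi(s)>\varphi(t)$. Both cases are impossible.

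Thus $\nu$ has full support and $m=\varphi$. Since $\varphi(\infty)=0$, Lemma 3(d) shows that $b$ is regular. By Theorem 1, $r$ represents $b$. ∎

Substituting $t=r(v)$ shows that (SL) holds if $\liminf_{v\to\infty}v^2r(v)/\log\log v\ge2$, and fails if the corresponding $\limsup$ is below $2$. It also fails if $r$ reaches zero. On the other hand, a chronometric function that is positive up to some level can always be continued as $c/v$ beyond that level. Sequential sampling by itself therefore implies neither convexity nor differentiability of $r$.

We now return to ordinary means and to the indifferent agent.

**Proposition 1.** *Let $r$ represent a regular boundary $b$, and put $\gamma=\liminf_{v\to\infty}v^2r(v)/(2\log v)$.*

*(a) If $\gamma>1$, or if $b$ is standard, then $V$ is integrable under every drift. If $\gamma<1$, it is integrable under none.*

*(b) If $r(v)=O(v^{-a})$ as $v\to0$ for some $a<2$, then $\tau<\infty$ almost surely under zero drift as well.*

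For power laws, the distinction between the two notions of mean disappears.

**Corollary 1.** *For $a,c>0$, the function $r(v)=cv^{-a}$ represents a regular boundary if and only if $a<2$. In that case, under every drift $v$, a choice is made almost surely and $V$ has ordinary mean $v$.*

This follows directly from Theorem 2 and Proposition 1. It covers $r(v)=1/v$, the function that AFN use in their examples.

## 4 Revealed Preference

### 4.1 The Unrestricted Case

Let $\Delta(t)$ be the probability that $x$ is chosen by time $t$, minus the probability that $y$ is. AFN's criterion reveals a preference for $x$ when $\Delta(t)\ge0$ for all $t$. They verify that it gives the right answer for a DDM with a fixed drift. In that case, however, the choice frequencies already give the right answer.

The criterion is needed when drifts vary across trials or people. Suppose that $b\equiv1$, that 90% of a population have $v=1$, and that the rest have $v=-20$. Then $x$ receives about 79% of the choices, although the average utility difference is $-1.1$.

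**Corollary 2.** *Suppose the drift is drawn, independently of the sampling noise, from a distribution with finite mean $\bar v$. Suppose also that all trials share a proper regular boundary, represented by $r$. Then*
$$\bar v=\int_0^\infty\Delta(r(\lambda))\,d\lambda .$$
*Hence $\Delta\ge0$ implies $\bar v\ge0$, strictly so if $\Delta(t)>0$ for some $t$. If two such populations share a boundary, then $\Delta_1\ge\Delta_2$ implies $\bar v_1\ge\bar v_2$.*

*Proof.* For a fixed drift $v$, Theorem 1 gives $\int_0^\infty\Delta_v(r(\lambda))\,d\lambda=v$, and the integrand has the sign of $v$. Fubini's theorem allows us to average over $v$. The strict statement follows from the continuity of $\Delta$. ∎

To use these sign conclusions, the analyst needs to know neither the boundary nor the distribution of drifts.

### 4.2 The Symmetric Case

AFN derive out-of-sample predictions from the assumption that $V$ is symmetric about its mean. Their Fechnerian models, including probit and logit, are special cases. This assumption has no foundation in the DDMs considered here.

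**Theorem 3.** *Let $r$ represent a regular boundary. There is no nonempty open interval of drifts $v$ on which $G_v$ is symmetric about $v$.*

*Proof.* Suppose $I$ is such an interval. We may assume $0\notin I$. Let $\Gamma$ be the zero-drift law of $V$ restricted to $\mathbb R\setminus\{0\}$, and put $B(x)=\operatorname{sgn}(x)\,b(r(|x|))$. For $v\in I$, Girsanov's theorem gives
$$dG_v(x)=\exp\big(vB(x)-v^2r(|x|)/2\big)\,\Gamma(dx).$$
The reflections $x\mapsto2v-x$, $v\in I$, therefore preserve the null sets of $\Gamma$. Their compositions include all translations. Hence $\Gamma$ is equivalent to Lebesgue measure.

The log-density of $G_v$ at $x$ is thus a quadratic polynomial $L_x(v)$ with leading coefficient $-r(|x|)/2$. By symmetry and Fubini's theorem,
$$L_x\Big(\frac{x+y}2\Big)=L_y\Big(\frac{x+y}2\Big)$$
for almost all $(x,y)$ with $(x+y)/2\in I$. Choose distinct $y_1,y_2,y_3$ for which this holds for almost all $x$ near zero. Three values determine a quadratic, so for those $x$,
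$$-\frac{r(|x|)}2=\sum_{i=1}^3\frac{4\,L_{y_i}\big((x+y_i)/2\big)}{\prod_{j\ne i}(y_i-y_j)} .$$
The right side is a polynomial in $x$. This contradicts $r(0+)=\infty$. ∎

## 5 Relation to the Literature

### 5.1 Response Times

The chronometric approach of AFN has been extended to surveys by Liu and Netzer (2023) and to general distributional properties by Benkert, Liu and Netzer (2026). These papers take the chronometric function as a primitive. On the sampling side, Fudenberg, Strack and Strzalecki (2018) derive boundaries from optimal stopping, and Fudenberg, Newey, Strack and Strzalecki (2020) characterize the data that a DDM generates. Webb (2019) derives random utility representations of choice from accumulation models.

The closest paper in economics is Echenique et al. (2026). For a constant boundary, they find the unique smooth function $w$ with $E_v[Sw(\tau)]=v$ for all $v$, and use it to estimate average preferences. Theorem 1 treats all regular boundaries and shows that the weight is an inverse chronometric function. That property lets Corollary 2 sign the average preference without estimating the boundary. We know of no precedent for Theorem 2.

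### 5.2 Sequential Analysis

The running estimate is an instance of the conditioning argument of Blackwell (1947). Ferebee (1983) constructed an unbiased estimator for a stopped Wiener process, and Emerson and Fleming (1990) study the discrete-time version used in our Step 2. Its monotonicity along the stopping boundary is familiar in multistage designs (Jung and Kim, 2004). We claim no originality for the existence of an unbiased estimator. Uniqueness can fail under discrete monitoring (Liu and Hall, 1999) and is known for polygonal boundaries ("Completeness for a Brownian motion with polygonal stopping boundaries," *Sequential Analysis* 20, 2001, 201–208). Lemma 4 establishes it among chronometric functions with no smoothness assumption on the boundary.

Theorem 2 resembles the inverse first-passage problem, in which the law of $\tau$ is prescribed. We borrow the passage from discrete to semicontinuous boundaries from Anulova (1980). Versions of Lemma 1 appear in Chen, Cheng, Chadam and Saunders (2011) and in Ekström and Janson (2016). Here the law of $\tau$ is unknown and only the ratio (4) is prescribed. In that literature, every law on $(0,\infty)$ is attainable, so the speed limit has no counterpart.

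## 6 Conclusion

With drift equal to the utility difference, sequential sampling provides an exact foundation for the chronometric random utility model. It restricts the chronometric function only at the fastest responses, and it rules out symmetric noise on any interval of utility differences.

Several questions remain. The boundary constructed in Theorem 2 is lower semicontinuous, and we have not shown that it is continuous or unique. Proposition 1 does not decide integrability when $\gamma=1$. Finally, a biased starting point or a random non-decision time would require asymmetric or noisy chronometric functions, which we have not characterized.

## References

Alós-Ferrer, C., E. Fehr and N. Netzer (2018). Time will tell: Recovering preferences when choices are noisy. arXiv:1811.02497. Published in *Journal of Political Economy* 129 (2021). We refer to the 2018 version.

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory of Probability and Its Applications* 25.

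Benkert, J.-M., S. Liu and N. Netzer (2026). Time is knowledge: Response times in binary response models. arXiv:2408.14872.

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics* 18.

Chen, X., L. Cheng, J. Chadam and D. Saunders (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Annals of Applied Probability* 21.

Dal Maso, G. (1993). *An Introduction to Γ-Convergence*. Birkhäuser.

Echenique, F., A. Fallah, B. Huang and M. I. Jordan (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.

Ekström, E. and S. Janson (2016). The inverse first-passage problem and optimal stopping. *Annals of Applied Probability* 26.

Ellis, R. S., J. L. Monroe and C. M. Newman (1976). The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics* 46.

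Emerson, S. S. and T. R. Fleming (1990). Parameter estimation following group sequential hypothesis testing. *Biometrika* 77.

Ferebee, B. (1983). An unbiased estimator for the drift of a stopped Wiener process. *Journal of Applied Probability* 20.

Fudenberg, D., W. Newey, P. Strack and T. Strzalecki (2020). Testing the drift-diffusion model. *Proceedings of the National Academy of Sciences* 117.

Fudenberg, D., P. Strack and T. Strzalecki (2018). Speed, accuracy, and the optimal timing of choices. *American Economic Review* 108.

Jung, S.-H. and K. M. Kim (2004). On the estimation of the binomial probability in multistage clinical trials. *Statistics in Medicine* 23.

Liu, A. and W. J. Hall (1999). Unbiased estimation following a group sequential test. *Biometrika* 86.

Liu, S. and N. Netzer (2023). Happy times: Measuring happiness using response times. *American Economic Review* 113.

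Ratcliff, R. (1978). A theory of memory retrieval. *Psychological Review* 85.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics* 48.

Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

Webb, R. (2019). The (neural) dynamics of stochastic choice. *Management Science* 65.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

(a) Fix rationals $0<a<c$. The maximum of $Z-b$ over $[a,c]$ is attained, by upper semicontinuity. Unless it is $-\infty$, it equals $Z_a$ plus an independent variable, so it is almost surely nonzero. The same holds for $-Z-b$. It also holds for $R-b$, because the law of $R$ on $[a,c]$ is absolutely continuous with respect to that of $Z$. A path that reaches $b$ during $[a,c]$ therefore exceeds it strictly there. By continuity of the path, it also does so at nearby times in $Q$.

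(b) Part (a) and the second condition of Γ-convergence give $\limsup\tau_n\le\tau$. If $t\in(0,\infty)$ is a cluster point of $\tau_n$, the first condition gives $|Z_t|\ge b(t)$, so $t\ge\tau$. The only possible cluster points are thus $0$ and $\tau$. The same argument applies to $\tau_n^*$.

In particular, $\tau^*=0$ implies $\tau_n^*\to0$, which has probability zero by assumption. For each $a>0$ and $\varepsilon>0$, the probability that $\tau_n>a$ and $\tau_n$ is $\varepsilon$-far from $\tau$ tends to zero, in any metric for $[0,\infty]$. The same holds for $\tau_n^*$. Since $P(\tau_n\le a)\le P(\tau_n^*\le a)$ is uniformly small, the claim follows. ∎

For a proper boundary $b$, we will use its *finite approximations*. These equal $b$ on finite sets $Q_n\uparrow Q$ and are infinite elsewhere. By part (a), they satisfy $\tau_n\downarrow\tau$ and $\tau_n^*\downarrow\tau^*$ almost surely.

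### A.2 Proof of Lemma 2

*Regularity.* Let $p_t$ be the Gaussian kernel. By the strong Markov property, the density of $Z_t$ on $\{\tau\ge t\}$ is
$$h(t,z)=p_t(z)-E[p_{t-\tau}(z-Z_\tau);\,\tau<t].$$
Exit points lie outside the open set $\{|z|<b(t)\}$, so $h$ is jointly continuous there. If $|z|<b^-(t)$, exit points at times just before $t$ are bounded away from $z$. The integrand is then bounded on a complex neighborhood of $z$, so $h(t,\cdot)$ is analytic at $z$. Moreover $h(t,z)>0$, by comparison with Brownian motion killed on leaving a rectangle $[s,t)\times(-c,c)$, where $|z|<c<b^-(t)$ and $s$ is close to $t$.

The same statements hold for the corresponding radial density $h^*$ in $\mathbb R^3$. Hence
$$\rho_t(z)=2\pi z\,h^*(t,ze_1)/h(t,z)$$
satisfies (2) and (a). It is analytic in $z$ and positive for $z>0$.

*Bounds.* Let $H$ and $H^*$ be the probabilities that the Brownian bridges to $z$ and to $ze_1$ stay inside the boundary before $t$. Then $\rho_t(z)=(z/t)H^*/H$ almost everywhere. The first coordinate of the three-dimensional bridge is a bridge to $z$, so $H^*\le H\le1$. This gives the bounds in (b).

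*Averaging.* Started from $z>0$, the law of $R$ up to a bounded stopping time $T$ is that of Brownian motion killed at zero and weighted by $Z_T/z$. For functionals of $|Z|$ the killing can be dropped, because paths that reach zero cancel by reflection. Combine this with (2) at time $s<t$. With $T=\tau\wedge t$ and $T^*=\tau^*\wedge t$, we obtain for bounded $F$
$$E[F(T^*,R_{T^*});\,\tau^*>s]=E[\rho_s(Z_s)\,Z_T\,F(T,|Z_T|);\,\tau>s]. \tag{9}$$
Take $F$ supported on $\{T=t\}$ and compare with (2). This shows that, on $\{\tau\ge t\}$, the variables $\rho_s(Z_s)$ and $\rho_t(Z_t)$ have the same integrals against odd functions of $Z_t$. Against even functions both integrals vanish. This proves (c).

If $b=\infty$ on $(s,t)$, part (c) reads
$$\rho_t(z)=\frac{\int\rho_s(y)\,e^{yz/(t-s)}\,\omega(dy)}{\int e^{yz/(t-s)}\,\omega(dy)}, \tag{10}$$
where $\omega$ has the positive density $h(s,y)e^{-y^2/(2(t-s))}$ on $|y|<b(s)$.

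*Shape.* Suppose first that, before $t$, the boundary is finite only at $t_1<\dots<t_k$. If $k=0$, then $\rho_t(z)=z/t$. Otherwise, $\rho_t$ is nondecreasing by induction, because the derivative of (10) is a positive multiple of the covariance of $\rho_s(y)$ and $y$.

For concavity we use the GHS inequality of Ellis, Monroe and Newman (1976). It concerns densities on $\mathbb R^k$ proportional to
$$\exp\Big(\sum_{i<j}J_{ij}y_iy_j+\sum_i\beta_iy_i-\sum_iU_i(y_i)\Big),$$
where $J_{ij}\ge0$, $\beta_i\ge0$, and each $U_i$ is even, continuously differentiable and of superquadratic growth, with $U_i'$ convex on $[0,\infty)$. It states that the mean of each $y_i$ is concave in each $\beta_j\ge0$.

By (c), $\rho_t(z)=E[Z_{t_1}\mid Z_t=z,\tau\ge t]/t_1$. The conditional law of $(Z_{t_1},\dots,Z_{t_k})$ is the dominated limit, as $N\to\infty$, of densities of the above form. They have $J_{i,i+1}=1/(t_{i+1}-t_i)$, $\beta_k=z/(t-t_k)$, all other $J_{ij}$ and $\beta_i$ zero, and $U_i(y)=c_iy^2+(y/b(t_i))^{2N}$ with constants $c_i>0$. Hence $\rho_t$ is concave for $z\ge0$.

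For general $b$, the densities $h_n$ and $h_n^*$ of the finite approximations decrease to $h$ and $h^*$ almost everywhere. So $\rho^n_t\to\rho_t$ almost everywhere, and the continuous limit inherits monotonicity and concavity. Being analytic and nonconstant, it is strictly increasing. ∎

### A.3 Proof of Lemma 3

(a) The first two claims follow from Lemma 2(c) and (b). For the third, let $z\to\infty$ in (10). The tilted measure concentrates at the upper end of the support of $\omega$, so $\rho_t(z)\to m(s)$.

(b) By (9), equation (3) holds with
$$A=E[S\rho_s(Z_s)\mid\tau,|Z_\tau|]\quad\text{on }\{s<\tau<\infty\}.$$
These definitions agree for different $s$, by uniqueness of Radon–Nikodym derivatives. They give $A\le m(s)$ on $\{\tau>s\}$. The value of $A$ on $\{\tau=t\}$ is read off from (2).

Fix $t$ and $0<z<b(t)$. For a finite approximation, on $\{\tau_n=q\}$ with $q<t$,
$$A_n=\rho^n_q(|Z_q|)\ge m_n(q)\ge m_n(t)\ge\rho_t^n(z).$$
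Insert this into (3), with $F\ge0$ continuous and compactly supported in $(0,t)\times(0,\infty)$, and let $n\to\infty$. For almost every $z$, we get $A\ge\rho_t(z)$ on $\{\tau<t\}$. Hence $A\ge m(t)$ there. Letting $s$ and $t$ range over the rationals gives $m(\tau+)\le A\le m(\tau-)$.

Finally, $S\rho_s(Z_s)<m(s)$ on $\{s<\tau<\infty\}$, by strict monotonicity. If $P(s<\tau<t)>0$, then
$$m(t)\le E[A\mid s<\tau<t]=E[S\rho_s(Z_s)\mid s<\tau<t]<m(s).$$

(c) By Lemma 2(a), $m$ is lower semicontinuous. Being nonincreasing, it is right-continuous. It remains to show $m(t-)\le m(t)$. Since there are no atoms, $b^-(t)=b(t)$.

*Case 1: $b(t)<\infty$.* Take $s_k\uparrow t$ with $b(s_k)\to b(t)$. For $0<z<b(t)$ and large $k$, concavity gives $m(s_k)\le\rho_{s_k}(z)\,b(s_k)/z$. Thus $m(t-)\le m(t)\,b(t)/z$. Now let $z\uparrow b(t)$.

*Case 2: $b(t)=\infty$.* If $b$ is infinite on a left neighborhood of $t$, part (a) applies. Otherwise, choose $s<s'<t$ with $b(s)$ and $b(s')$ finite. For $\delta>0$, define
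$$D_z=\{\tau>t,\ Z_t\ge z\},\qquad K=\{Z_q\le b(q)-2\delta\text{ for all }q\in[s,t]\}.$$
Let $\ell$ be the tent function that vanishes outside $[s,t]$ and has its peak $\delta$ at $s'$. Adding $\ell$ to a path in $D_z\cap K$ gives a path in $D_z$. The Cameron–Martin formula yields
$$P(D_z)\ge E\Big[e^{-\int\ell'\,dZ-\frac12\int(\ell')^2};\,D_z\cap K\Big]\ge c\,e^{\delta z/(t-s')}\,P(D_z\cap K).$$
Here $c>0$ does not depend on $z$, because $Z_s$ and $Z_{s'}$ are bounded on $\{\tau>t\}$. Hence $P(K\mid D_z)\to0$ as $z\to\infty$.

By Lemma 2(c) and the Markov property, $\rho_q(Z_q)$, $q\in[s,t]$, is a martingale in reversed time under $P(\cdot\mid D_z)$. It is bounded in absolute value by $m(s)<\infty$. Whenever $Z_q>b(q)-2\delta$, we have $q<t$, and the Lipschitz bound gives $\rho_q(Z_q)\ge m(t-)-2\delta/s$.

Stop this martingale at the latest such $q$ in a finite set of times, or at $s$ if there is none. Let the finite sets increase to a countable set whose points $(q,b(q))$ are dense in the finite part of the graph of $b$ over $[s,t]$. We obtain
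$$m(t)\ge E[\rho_t(Z_t)\mid D_z]\ge\big(m(t-)-2\delta/s\big)P(K^c\mid D_z)-m(s)P(K\mid D_z).$$
Let $z\to\infty$ and then $\delta\to0$.

(d) If $m\ge c>0$, then $b(t)\ge ct$ by (a). Under drift $c/2$, the process then survives forever with positive probability.

Conversely, suppose $P_v(\tau=\infty)>0$ for some $v>0$. The law of large numbers gives $\liminf_{t\to\infty}b(t)/t\ge v$. Therefore $P_w(\tau^*=\infty)>0$ for $w=v/2$. By Girsanov's theorem and (2),
$$w\,P_w(\tau^*>t)=E\big[\rho_t(|Z_t|)\sinh(w|Z_t|)\,e^{-w^2t/2};\,\tau>t\big]=E_w[\rho_t(Z_t);\,\tau>t]\le m(t).$$
Hence $m(\infty)>0$. ∎

### A.4 Proof of Lemma 4

Put $\mu=b\varphi\,\nu$ and $k_v(t)=\sinh(vb(t))/(vb(t))$. By (1),
$$\int k_v(t)\,e^{-v^2t/2}\,\mu(dt)=1\qquad\text{for all }v>0. \tag{11}$$
Letting $v\to0$, Fatou's lemma shows that $\mu$ has mass at most one. If $b(T)<\infty$ and $v\ge1$, monotonicity of $\varphi$ and Girsanov's theorem give
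$$\int_{(T,\infty)}k_v(t)\,e^{-v^2t/2}\,\mu(dt)\le\frac{\varphi(T)}v\,P_v(\tau>T)\le\varphi(T)\,e^{vb(T)-v^2T/2}. \tag{12}$$

Let $\hat\mu$ be the measure on $(0,\infty)\times\mathbb R^3$ with time marginal $\mu$ that is uniform, at time $t$, on the sphere of radius $b(t)$. Writing $\mathcal N$ for Gaussian laws on $\mathbb R^3$, define the signed measure
$$\pi_T=\mathcal N(0,TI)-\int_{t\le T}\mathcal N\big(y,(T-t)I\big)\,\hat\mu(dt,dy).$$
It has a radial density, because $\mu$ has no atoms. We show that $\pi_T$ lives inside the boundary, and then identify its mass with $P(\tau^*>T)$.

*Step 1: $\pi_T$ is carried by the ball of radius $b(T)$.* We may assume $b(T)<\infty$. The Laplace transform of the first marginal of $\pi_T$ is the even entire function
$$\Lambda(v)=e^{v^2T/2}-\int_{(0,T]}k_v(t)\,e^{v^2(T-t)/2}\,\mu(dt).$$
On the imaginary axis $|\Lambda|\le2$. On the positive real axis, (11) and (12) give $|\Lambda(v)|\le Ce^{vb(T)}$. For complex $v$,
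$$|\Lambda(v)|\le e^{T(\operatorname{Re}v^2)^+/2}\Big(1+\int_{(0,T]}k_{|v|}\,d\mu\Big). \tag{13}$$

Since $b$ is finite on a dense set, we can choose $0=t_0<\dots<t_N=T$ with mesh at most $\varepsilon$ and $b(t_i)<\infty$ for $i\ge1$. For $a\ge1$ and $i\ge1$, inequality (12) gives
$$\int_{(t_i,t_{i+1}]}k_a\,d\mu\le\varphi(t_i)\,e^{ab(t_i)+\varepsilon a^2/2}.$$
For $i=0$, equation (11) gives the bound $e^{\varepsilon a^2/2}$. As $\varepsilon$ is arbitrary, the bracket in (13) is $\exp(o(|v|^2))$. Thus $|\Lambda(v)|\le\exp(o(|v|^2))$ for $\pi/4\le\arg v\le\pi/2$.

We use the Phragmén–Lindelöf theorem in the following form (Titchmarsh, 1939, §5.62). A function analytic in a closed sector of opening $\pi/\alpha$, bounded on its sides, and $O(\exp(\varepsilon|v|^\alpha))$ for every $\varepsilon>0$, is bounded in the sector.

First apply it with $\alpha=4$ to $\Lambda(v)\exp(-\varepsilon e^{-i\pi/4}v^2)$ on $0\le\arg v\le\pi/4$. It follows that $\Lambda(v)=O(e^{\varepsilon|v|^2})$ in the whole first quadrant, for every $\varepsilon>0$. Then apply it with $\alpha=2$ to $\Lambda(v)e^{-vb(T)}$ on that quadrant. By symmetry,
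$$|\Lambda(v)|\le C\,e^{b(T)|\operatorname{Re}v|}\qquad\text{for all }v\in\mathbb C .$$

By the Paley–Wiener–Schwartz theorem, the first marginal of $\pi_T$ is supported in $[-b(T),b(T)]$. If $f(|x|)$ is the density of $\pi_T$, that marginal has density $2\pi\int_{|z|}^\infty sf(s)\,ds$. Hence $f=0$ almost everywhere beyond $b(T)$.

*Step 2: $\mu=\nu^*$.* Let $\mathcal T$ consist of $T$ and finitely many points of $Q\cap(0,T)$. Between consecutive times in $\mathcal T$, the measure $\pi_t$ evolves by the heat flow, less the contribution of $\hat\mu$. By Step 1, restricting it to the open ball of radius $b(q)$ at each $q\in\mathcal T$ changes nothing. Iterating and taking total masses, we get
$$1-\mu(0,T]=P\big(R_q<b(q)\ \forall q\in\mathcal T\big)-\int_{t<T}P_{t,y}\big(R_q<b(q)\ \forall q\in\mathcal T,\ q>t\big)\,\hat\mu(dt,dy),$$
where $P_{t,y}$ starts the driftless three-dimensional motion from $y$ at time $t$.

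Let $\mathcal T$ exhaust $Q\cap(0,T)$. By Lemma 1(a), the first term tends to $P(\tau^*>T)$. The same lemma, together with $|Z_\tau|=b(\tau)$, shows that $|Z|$ exceeds $b$ at times in $Q$ arbitrarily soon after $\tau$. By the strong Markov property, for $\nu$-almost every $t$, a one-dimensional Brownian motion started from $b(t)$ at time $t$ does the same. Under $P_{t,y}$, the component in the direction of $y$ is such a motion. Hence the second term tends to zero, by dominated convergence.

We conclude that $\mu(0,T]=P(\tau^*\le T)$ for all $T>0$. Letting $T\to0$ shows that $b$ is proper, and then $\mu=\nu^*$. ∎

### A.5 Proof of Proposition 1

(a) By Girsanov's theorem,
$$E_v|V|=\int\varphi(t)\cosh(vb(t))\,e^{-v^2t/2}\,\nu(dt)\ge e^{-v^2/2}\,E[|V|;\,\tau\le1]. \tag{14}$$
On $\{\tau>1\}$, $V$ is bounded. If $b$ is standard and $v>0$, then $\cosh(vb)\le C\sinh(vb)$ on $(0,1]$, so (1) gives $E_v|V|<\infty$. Symmetry covers $v<0$, and (14) covers $v=0$.

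Suppose $\gamma>1$. Choose $\theta>1$ with $\theta^4<\gamma$, and let $\lambda_j=\theta^j$. By Lemma 3(a), $|V|\le|Z_\tau|/\tau$. Under $P_v$, the process $sZ_{1/s}$ is a driftless Brownian motion started from $v$. On $\{\lambda_j\le|V|<\lambda_{j+1}\}$, its absolute value reaches $\lambda_j$ before time $1/r(\lambda_{j+1})$. For large $j$, this event has probability at most
$$2\exp\big(-(\lambda_j-|v|)^2\,r(\lambda_{j+1})/2\big)\le2\lambda_{j+1}^{-\theta}.$$
Hence $E_v|V|<\infty$.

Suppose $\gamma<1$, and choose $\theta>1$ with $\theta^2\gamma<1$. For $t\le1$, use (3), the supermartingale property of $1/R$, and (6):
$$E[|V|;\,\tau\le1]\ge E[1/R_{\tau^*};\,\tau^*\le t]\ge E[1/R_t;\,\tau^*\le t]\ge\Big(1-\frac1\theta\Big)\sqrt{\frac2{\pi t}}\;e^{-\theta^2t\varphi(t)^2/2}.$$
With $t=r(\lambda)$ and $x^2=\lambda^2r(\lambda)$, the right side is a constant times $(\lambda/x)e^{-\theta^2x^2/2}$. This is unbounded along a sequence attaining the $\liminf$. By (14), $E_v|V|=\infty$ for every $v$.

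(b) Suppose $P(\tau=\infty)>0$. The tail event that $|Z_t|<b(t)$ for all large $t$ then has probability one. So the probability that $|Z|$ reaches $b$ during $[2^j,2^{j+1}]$ tends to zero. Let $\varepsilon_j<1$ be the corresponding probability for $R$. After rescaling to $[1,2]$, absolute continuity of the law of $R$ with respect to that of $Z$ gives $\varepsilon_j\to0$.

The Gaussian correlation inequality (Royen, 2014) states that symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Apply it to the three-dimensional motion at finitely many times, and pass to the limit using Lemma 1(a). This gives
$$P(\tau^*>2^n)\ge P(\tau^*>1)\prod_{j=0}^{n-1}(1-\varepsilon_j)=2^{-o(n)}.$$
But (2) gives $P(\tau^*>t)\le\varphi(t)\sqrt t=O(t^{1/2-1/a})$, and the exponent is negative. This is a contradiction. ∎
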